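# Conjugate Gradient Methods under Line Search Errors: Least Sensitive Parameters and Acceleration on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dai–Liao, Hager–Zhang and Dai–Kou formulae coincide under exact line searches, so their parameters act only on line search errors. We compute, to leading order in these errors, how much progress any conjugate gradient formula loses over any number of iterations. The result holds for quadratics on which linear conjugate gradients has constant coefficients, the limiting case of large Gaussian least squares problems. The loss splits into a part that no formula can change and a part that an explicit Dai–Liao parameter removes. For uncorrelated errors and long runs, the Dai–Kou formula is within a factor two of this optimum at every condition number, and no other constant in the Hager–Zhang family is within a bounded factor. Its loss grows linearly with the number of iterations, whereas that of memoryless BFGS grows at least quadratically. We also treat errors of fixed size. If they are independent, identically distributed and bounded by a constant less than one, then the Dai–Yuan method with a suitable restart period needs $O(\kappa^{2/3}\log(1/\epsilon))$ iterations on every strictly convex quadratic. The factor $\kappa^{2/3}$ improves to $\sqrt\kappa$ when the standard deviation is $O(\kappa^{-1/4})$.

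**Key words:** conjugate gradient method, Dai–Liao parameter, memoryless BFGS method, inexact line search, iteration complexity.

## 1 Introduction

We study the minimization of a smooth function $f$ on $\mathcal R^n$ by a conjugate gradient method,

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_1=-g_1. \tag{1.1}$$

Here $g_k=\nabla f(x_k)$, and we write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The formulae of Hestenes–Stiefel, Dai–Yuan, Fletcher–Reeves and Polak–Ribière–Polyak are (see [7, 11, 12])

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\quad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\quad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$

We measure the *line search error* by

$$\sigma_k=-\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad\text{and put}\qquad \nu_k=\frac{g_{k+1}^Ts_k}{s_k^Ty_k}=\frac{\sigma_k}{1+\sigma_k}. \tag{1.2}$$

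The strong Wolfe curvature condition is a bound on $|\sigma_k|$. On a quadratic, $\alpha_k$ is $1+\sigma_k$ times the exact stepsize.

To take such errors into account, Dai and Liao [6] introduced the family

$$\beta_k=\beta_k^{HS}-t_k\frac{g_{k+1}^Ts_k}{d_k^Ty_k}. \tag{1.3}$$

Let $\tau_k^H=\|y_k\|^2/s_k^Ty_k$ and $\tau_k^B=s_k^Ty_k/\|s_k\|^2$. The Hager–Zhang family [10, 11] has $t_k=\theta_k\tau_k^H$, originally with $\theta_k\equiv2$. For $\theta_k>1/4$ it satisfies

$$-g_{k+1}^Td_{k+1}\ge\Big(1-\frac1{4\theta_k}\Big)\|g_{k+1}\|^2. \tag{1.4}$$

Dai and Kou [5] projected the memoryless BFGS direction with scaling $\tau_k$ onto the directions allowed in (1.1), and obtained $t_k=\tau_k+\tau_k^H-\tau_k^B$. In their experiments the choice $\tau_k=\tau_k^B$, which is $\theta_k\equiv1$, did better than both $\tau_k=\tau_k^H$ and $\theta_k\equiv2$. They asked whether the family has better members, and whether $[\tau_k^B,\tau_k^H]$ is a useful range for $\tau_k$. The best choice of $t_k$ also appears among the open problems of Andrei [1].

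The optimality criteria known to us concern a single iteration. Examples are the conditioning of the matrix that defines $d_{k+1}$ [2, 3] and the minimization of a model on a plane [20]. They do not follow an error through the later iterations. As for rates, Lenard [16] studied restarted methods with increasingly accurate line searches. The worst-case bounds of Das Gupta *et al.* [8] assume exact line searches, and Karimi and Vavasis [14] obtain acceleration by switching to accelerated gradient steps.

Our first contribution is a formula for the accumulated effect of the errors. Suppose that $f$ is a quadratic on which linear conjugate gradients has constant coefficients $\alpha$ and $\beta\in(0,1)$. Let $D_N$ be the progress lost in $N$ iterations, in units of the progress of the next exact iteration. We prove that, up to terms of third order,

$$D_N=\frac1\beta\sum_{0\le j<N/2}(\sigma_{N-j}-\sigma_j)^2+\frac1{\beta^2}\sum_{0\le j<(N-1)/2}(u_{N-1-j}-u_j)^2, \tag{1.5}$$

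where $\sigma_0=u_0=0$ and $u_k=\sigma_k+\beta_k-\beta_k^{HS}$ to first order. The first sum does not involve the formula. The second vanishes for the Dai–Yuan formula, and for the Hager–Zhang family with

$$\theta_k^*=\max\Big\{\frac12,\ \frac{\|g_k\|^2}{\|g_k\|^2+\|g_{k+1}\|^2}\Big\}. \tag{1.6}$$

On these problems the two choices are therefore optimal to leading order, for all error sequences and all $N$ at once. Formula (1.5) also agrees with both comparisons of Dai and Kou mentioned above.

Our second contribution concerns errors that are not small. For convex functions with condition number close to one, $\theta=1$ is again singled out. For every strictly convex quadratic with condition number $\kappa$, a restarted Dai–Yuan method needs

$$O\big((\sqrt\kappa+(\varsigma\kappa)^{2/3})\log(1/\epsilon)\big)$$

iterations to reduce the expected error by a factor $\epsilon$. Here the $\sigma_k$ are independent and identically distributed with standard deviation $\varsigma$ and $|\sigma_k|\le\bar\sigma<1$, and the restart period is chosen from $\kappa$, $\varsigma$ and $\bar\sigma$.

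Section 2 derives (1.5). Section 3 uses it to compare the formulae. Section 4 treats errors of fixed size, and the last section discusses what remains open.

## 2 The Propagation of Line Search Errors

In this section and the next, $f$ is a quadratic with positive definite Hessian $A$, and $\langle v,w\rangle_A=v^TAw$. Bars denote the quantities of linear conjugate gradients started at $x_1$. We assume $\bar g_{N+1}\ne0$.

We recall from [12] that the steps $\bar s_i$ are $A$-orthogonal and that $\|\bar s_i\|_A^2=\bar\alpha_i\|\bar g_i\|^2$. Moreover $V_k=\operatorname{span}\{\bar s_1,\dots,\bar s_k\}$ is the $k$th Krylov space, $\bar g_{k+1}\perp V_k$, and

$$A\bar s_i=-\bar d_{i+1}+(1+\bar\beta_i)\bar d_i-\bar\beta_{i-1}\bar d_{i-1},\qquad \bar d_0=0. \tag{2.1}$$

To include the memoryless BFGS method we allow directions

$$d_{k+1}=-g_{k+1}+\beta_kd_k+\zeta\nu_ky_k,\qquad\zeta\in\{0,1\}. \tag{2.2}$$

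Choosing $\beta_k$ is equivalent to choosing the conjugacy defect

$$\chi_k=\frac{d_{k+1}^Ty_k}{s_k^Ty_k}.$$

The family (1.3) has $\zeta=0$ and $\chi_k=-t_k\nu_k$. Memoryless BFGS has $\zeta=1$ and $\chi_k=-\tau_k\nu_k$; see [5, (2.3)]. For now we treat all $\sigma_k$ and $\chi_k$ as independent variables. When they vanish, the run is that of linear conjugate gradients.

By induction $d_k\in V_k$ and $x_{k+1}-\bar x_{k+1}\in V_k$. Hence the *delay* satisfies

$$D_N:=\frac{f(x_{N+1})-f(\bar x_{N+1})}{f(\bar x_{N+1})-f(\bar x_{N+2})}=\frac{\|x_{N+1}-\bar x_{N+1}\|_A^2}{\|\bar s_{N+1}\|_A^2}. \tag{2.3}$$

The point $x_{k+1}$ is a rational function of $(x_{k-1},x_k,\sigma_k,\chi_{k-1})$ whose denominators do not vanish on the exact run. We denote the linear part of $x_k-\bar x_k$ by $\sum_{i<k}X_k(i)\bar s_i$, and put $X_k(0)=0$. Then $D_N=Q_N+O(\|(\sigma,\chi)\|^3)$, where

$$Q_N=\sum_{i=1}^NX_{N+1}(i)^2\,\frac{\bar\alpha_i\|\bar g_i\|^2}{\bar\alpha_{N+1}\|\bar g_{N+1}\|^2}. \tag{2.4}$$

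The following recurrence is analogous to those of Paige [17] and Simon [19] for the loss of orthogonality in the Lanczos process.

**Lemma 2.1.** *The linearization of one iteration is given by*

$$X_{k+1}(k)=\sigma_k,\qquad X_{k+1}(k-1)=X_k(k-1)+\bar\alpha_k\chi_{k-1}\quad(k\ge2), \tag{2.5}$$

*with $X_2(1)=\sigma_1$, and, for $1\le i\le k-2$, by*

$$\begin{aligned}X_{k+1}(i)={}&X_k(i)+\frac{\bar\alpha_k\bar\beta_{k-1}}{\bar\alpha_{k-1}}\big[X_k(i)-X_{k-1}(i)\big]\\&+\frac{\bar\alpha_k}{\bar\alpha_i}\Big[X_k(i-1)-(1+\bar\beta_i)X_k(i)+(1-\zeta\mathbf 1_{i=k-2})\bar\beta_iX_k(i+1)\Big].\end{aligned} \tag{2.6}$$

*Proof.* Let a dot denote the linear part. Linearize $g_{k+1}^Ts_k=-\sigma_kg_k^Ts_k$. Since $\dot s_k\in V_k\perp\bar g_{k+1}$, we get $\langle\dot x_{k+1},\bar s_k\rangle_A=\sigma_k\|\bar s_k\|_A^2$. This is the first relation in (2.5).

Next linearize $\langle d_k,s_{k-1}\rangle_A=\chi_{k-1}\|s_{k-1}\|_A^2$. As $\bar d_k$ is $A$-orthogonal to $\dot s_{k-1}\in V_{k-1}$, the coefficient of $\bar s_{k-1}$ in $\dot d_k$ is $\chi_{k-1}$. This gives the second relation.

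Finally,

$$s_k=-\alpha_kg_k+\frac{\alpha_k\beta_{k-1}}{\alpha_{k-1}}s_{k-1}+\zeta\alpha_k\nu_{k-1}As_{k-1}.$$

The variations of the first two coefficients multiply vectors in $\operatorname{span}\{\bar s_k,\bar s_{k-1}\}$, and $\dot\nu_{k-1}=X_k(k-1)$. Modulo this plane we therefore have

$$\dot s_k\equiv-\bar\alpha_kA\dot x_k+\frac{\bar\alpha_k\bar\beta_{k-1}}{\bar\alpha_{k-1}}\dot s_{k-1}+\zeta\bar\alpha_kX_k(k-1)A\bar s_{k-1}.$$

Reading off the coefficient of $\bar s_i$ with (2.1) yields (2.6). □

We shall solve this recurrence for the following problems, which we call *stationary*.

**Assumption 2.2.** *There are $\alpha>0$ and $\beta\in(0,1)$ such that $\bar\alpha_k=\alpha$ and $\bar\beta_k=\beta$ for $k\le N+1$.*

For an example, take $n\ge N+2$, let $g_1$ be the first coordinate vector, and let $A=\alpha^{-1}BB^T$, where $B$ is lower bidiagonal with diagonal $1$ and subdiagonal $\sqrt\beta$.

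The assumption also describes large least squares problems. Let $A=W^TW/m$, where $W$ is an $m\times n$ standard Gaussian matrix, and fix $g_1\neq0$. By the bidiagonal model in [9], $m/\bar\alpha_k$ and $m\bar\beta_k/\bar\alpha_k$ are chi-square variables with $m-k+1$ and $n-k$ degrees of freedom. If $n\to\infty$ and $n/m\to\beta$, then $\bar\alpha_k\to1$ and $\bar\beta_k\to\beta$ in probability. By Lemma 2.1, the coefficients of $Q_N$ converge in probability to those of the stationary problem.

For a sequence $w$, extended by $w_0=0$, define

$$[w]_N=\sum_{0\le j<N/2}(w_{N-j}-w_j)^2.$$

**Theorem 2.3.** *Let Assumption 2.2 hold and put $u_k=\sigma_k+\alpha\chi_k$. If $\zeta=0$, then*

$$Q_N=\frac{[\sigma]_N}{\beta}+\frac{[u]_{N-1}}{\beta^2}. \tag{2.7}$$

*If $\zeta=1$, the same formula holds with $[\sigma]_N$ replaced by*

$$\sigma_N^2+\sum_{1\le j<N/2}(\sigma_j+\sigma_{j+1}+\dots+\sigma_{N-j-1})^2. \tag{2.8}$$

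*Moreover, there are $c,C>0$ depending only on $\beta$ with the following property. If all $|\sigma_k|$ and $\alpha|\chi_k|$ are at most $h$, and $h\le cN^{-5/2-\zeta}$, then*

$$\big|\sqrt{D_N}-\sqrt{Q_N}\big|\le CN^{3+2\zeta}h^2. \tag{2.9}$$

*Proof.* Put $\rho=\sqrt\beta$ and $Y_k(i)=\rho^{i-k}X_k(i)$. Then $Q_N=\sum_iY_{N+1}(i)^2$, and (2.6) becomes a discrete wave equation,

$$Y_{k+1}(i)=Y_k(i-1)+(1-\zeta\mathbf 1_{i=k-2})Y_k(i+1)-Y_{k-1}(i). \tag{2.10}$$

It does not mix the two parities of $k+i$. For $l\ge j\ge0$ set

$$U(l,j)=\rho\,Y_{l+j+1}(l-j),\qquad \tilde U(l,j)=\beta\,Y_{l+j+2}(l-j).$$

Both vanish when $l=j$. By (2.5), $U(l,0)=\sigma_l$ and $\tilde U(l,0)=u_l$. For $l>j\ge1$, equation (2.10) reads

$$U(l,j)-U(l-1,j)=U(l,j-1)-U(l-1,j-1)-\zeta\sigma_l\mathbf 1_{j=1},$$

and $\tilde U$ satisfies the same equation without the last term. Summing first over $j$ and then over $l$, we find for $j\ge1$ that

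$$U(l,j)=\sigma_l-\sigma_j-\zeta(\sigma_{j+1}+\dots+\sigma_l),\qquad \tilde U(l,j)=u_l-u_j.$$

At time $N+1$ we have $l+j=N$ for $U$ and $l+j=N-1$ for $\tilde U$. This proves (2.7) and (2.8).

To prove (2.9), scale the problem so that $\alpha=1$ and $\bar s_i=\rho^iv_i$ with $\|v_i\|_A=1$. Let $z_k=\rho^{-k}(x_k-\bar x_k)$, so that $D_N=\|z_{N+1}\|_A^2$. By (2.1), $\|Aw\|_A\le4\|w\|_A$ on $V_N$. We also have

$$\rho^{-k}g_k=-v_k+\rho v_{k-1}+Az_k,\qquad \rho^{-k}s_{k-1}=\rho^{-1}(v_{k-1}-z_{k-1})+z_k,$$

and $\rho^{-k}g_k^Tw=\langle z_k-v_k,w\rangle_A$ for $w\in V_k$.

Thus $z_{k+1}$ is computed from $(z_{k-1},z_k,\sigma_k,\chi_{k-1})$ by a fixed number of bounded affine operations, products, $A$-inner products and divisions. The divisors are $\rho^{-2k}\|s_{k-1}\|_A^2$ and $\rho^{-2k}\|d_k\|_A^2$, which equal $1/\beta$ and $1$ at the origin. If the four arguments have size at most $M\le c_1$, then $z_{k+1}$ differs from its linearization by a vector $r_k\in V_k$ with $\|r_k\|_A\le C_1M^2$. Here $c_1$ and $C_1$ depend only on $\beta$.

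By the explicit solution, the linear response to inputs of size $h$ has norm at most $C_2hN^{1/2+\zeta}$ at all times up to $N+1$, where $C_2\ge1$. Let $M$ be twice this bound.

The components of $r_k$ along $v_k$ and $v_{k-1}$ act like changes of size $O(M^2)$ in $\sigma_k$ and $\chi_{k-1}$. Together they contribute $O(N^{3/2}M^2)$. The rest of $r_k$ lies in $V_{k-2}$ and never reaches the two diagonals in (2.5). After $j$ more steps, (2.10) has multiplied it by $\mathcal U_j(J/2)$. Here $Jv_i=v_{i-1}+v_{i+1}$ with $v_0=0$, and $\mathcal U_j$ is the Chebyshev polynomial of the second kind. This operator has norm at most $j+1$.

Hence, as long as the earlier $z_k$ have norm at most $M$, the next one is within $C_3N^2M^2$ of the linear solution. For small $c$ this is at most $M/2$. Induction on $k$ gives (2.9). □

The same quadratic form governs late errors on a much wider class of problems.

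**Corollary 2.4.** *Let $A$ be a bounded positive definite operator on a Hilbert space. Suppose that the spectral measure of $g_1$ has support $[\mu,L]$, where $0<\mu<L$, and has a positive density almost everywhere there. Put $\kappa=L/\mu$ and*

$$\alpha=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad\beta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2. \tag{2.11}$$

*Let $\zeta=0$ and $\sigma_k=\chi_k=0$ for $k\le K$. For fixed $N$ and $K\to\infty$, the coefficients of $Q_{K+N}$ converge to those of*

$$\frac1\beta\sum_{k=K+1}^{K+N}\sigma_k^2+\frac1{\beta^2}\sum_{k=K+1}^{K+N-1}(\sigma_k+\alpha\chi_k)^2 .$$

*Proof.* Let $\pi_k$ be the orthonormal polynomials of the normalized measure. Rakhmanov's theorem [18] states that their off-diagonal recurrence coefficients tend to $(L-\mu)/4$, and that $|\pi_k(0)/\pi_{k+1}(0)|\to\sqrt\beta$. These coefficients equal $\bar\beta_k^{1/2}/\bar\alpha_k$, and $\|\bar g_{k+1}\|=\|g_1\|/|\pi_k(0)|$. So $\bar\alpha_k\to\alpha$ and $\bar\beta_k\to\beta$.

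By Lemma 2.1, $X_k(i)=0$ when $k+i\le2K+2$. Therefore $Q_{K+N}$ is a fixed continuous function of the $\bar\alpha_j,\bar\beta_j$ with $K-N\le j\le K+N+1$. Its limit is (2.7) with $K+N$ in place of $N$. For $K\ge N$, the subtracted terms $\sigma_j$ and $u_j$ in that formula are all zero. □

**Remark 1.** On no quadratic can a formula of the type (1.1) cancel an error promptly. Suppose that $\sigma_j=\chi_j=0$ for $j<k$. Then $X_l(i)=0$ for $l+i\le2k$, and (2.6) gives

$$X_{k+1+j}(k-j)=\sigma_k\prod_{l=1}^j\frac{\bar\alpha_{k+l}\bar\beta_{k-l}}{\bar\alpha_{k-l}},\qquad0\le j<k,$$

whatever the later parameters are. The error moves back by one search direction at each iteration.

## 3 The Least Sensitive Parameters

We call a rule for $\beta_k$ in (1.1) *admissible* if, for fixed $N$, it gives $\chi=O(\|\sigma\|)$ as $\sigma\to0$. The rule may use the whole history, the matrix $A$, and even the future errors. Every formula that reduces to linear conjugate gradients and is Lipschitz near the exact run is admissible. This includes the usual truncated and hybrid formulae.

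**Theorem 3.1.** *Let Assumption 2.2 hold. Every admissible rule satisfies*

$$D_N\ge\frac{[\sigma]_N}\beta-O(\|\sigma\|^3).$$

*Both the Hager–Zhang formula with the parameter (1.6) and the Dai–Yuan formula satisfy $D_N=[\sigma]_N/\beta+O(\|\sigma\|^3)$.*

*Proof.* The inequality follows from (2.7). Write $\simeq$ for equality up to $O(\|\sigma\|^2)$. Since $\alpha_k\chi_k=\beta_k-\beta_k^{HS}$, we have

$$u_k\simeq\sigma_k+\beta_k-\beta_k^{HS}. \tag{3.1}$$

For the family (1.3) this gives $u_k\simeq(1-\alpha\bar t_k)\sigma_k$. On the exact run,

$$\alpha\bar\tau_k^H=1+\beta,\qquad\alpha\bar\tau_k^B=\frac{\|\bar g_k\|^2}{\|\bar d_k\|^2}=\frac{1-\beta}{1-\beta^k},\qquad\bar\theta_k^*=\frac1{1+\beta}. \tag{3.2}$$

So (1.6) gives $u_k\simeq0$.

For the Dai–Yuan formula, $\beta_k^{DY}-\beta_k^{HS}=g_{k+1}^Tg_k/d_k^Ty_k$. By (1.1) and (2.5),

$$g_{k+1}^Tg_k=-g_{k+1}^Td_k+\beta_{k-1}g_{k+1}^Td_{k-1}\simeq(u_{k-1}-\sigma_k)\|\bar g_k\|^2. \tag{3.3}$$

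Hence $u_k\simeq u_{k-1}\simeq\dots\simeq u_0=0$. □

To rank the other formulae, let $\sigma_k=\varepsilon\xi_k$, where the $\xi_k$ are bounded uncorrelated random variables with mean zero and variance one. On stationary problems define the *sensitivity*

$$S=\lim_{N\to\infty}\ \lim_{\varepsilon\to0}\frac{\beta\,\mathbb E D_N}{N\varepsilon^2}.$$

Since $\mathbb E[\sigma]_N=(N+O(1))\varepsilon^2$, the least possible value is $S=1$.

**Theorem 3.2.** *On stationary problems the sensitivities are as follows.*

| Formula | Linear part of $u_k$ | $S$ |
|---|---|---|
| Parameter (1.6), and Dai–Yuan | $0$ | $1$ |
| Hager–Zhang family, constant $\theta$ | $(1-\theta-\theta\beta)\sigma_k$ | $(1+\beta)\big(\theta^2+(1-\theta)^2/\beta\big)$ |
| Dai–Kou ($\theta=1$) | $-\beta\sigma_k$ | $1+\beta$ |
| Hager–Zhang ($\theta=2$) | $-(1+2\beta)\sigma_k$ | $(1+\beta)(4+1/\beta)$ |
| $\tau_k=(1-\lambda)\tau_k^B+\lambda\tau_k^H$ | $-\big((1+2\lambda)\beta+O(\beta^k)\big)\sigma_k$ | $1+(1+2\lambda)^2\beta$ |
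| Fletcher–Reeves | $\beta\sigma_k$ | $1+\beta$ |
| Polak–Ribière–Polyak | $(1+\beta)\sigma_k-\beta\sigma_{k-1}$ | $3+2\beta+1/\beta$ |

*In particular, $\theta=1$ has $S<2$ for all $\beta\in(0,1)$, while $S$ is unbounded in $\beta$ for every other constant $\theta$. The memoryless BFGS method with any bounded scaling satisfies*

$$\liminf_{\varepsilon\to0}\frac{\beta\,\mathbb ED_N}{\varepsilon^2}\ge\frac{(N-1)^2}4 .$$

*Proof.* The middle column for the Dai–Liao formulae follows from (3.1) and (3.2). For the last two rows, note that

$$\frac{\beta_k^{FR}}{\beta_k^{DY}}=\frac{\beta_k^{PRP}}{\beta_k^{HS}}=\frac{(1+\sigma_k)\big(\|g_k\|^2-\beta_{k-1}g_k^Td_{k-1}\big)}{\|g_k\|^2}\simeq1+\sigma_k-\sigma_{k-1}.$$

With (3.1) this gives the last row. With (3.3) it gives $u_k\simeq u_{k-1}+\beta(\sigma_k-\sigma_{k-1})$ for Fletcher–Reeves, and this telescopes.

In every row the linear parts of $u_j$ and $u_l$ are uncorrelated when $|j-l|\ge2$. By (2.7), $S-1$ is therefore the limiting variance of the linear part of $u_k$, divided by $\beta\varepsilon^2$. This is the last column.

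Finally, the expectation of (2.8) is $\varepsilon^2\big(1+\sum_{1\le j<N/2}(N-2j)\big)\ge\varepsilon^2(N-1)^2/4$. □

**Remark 2.** In this model, $\theta=2$ is more than five times as sensitive as $\theta=1$ at every condition number. Sensitivity also increases along the interval from $\tau_k^B$ to $\tau_k^H$, so Dai and Kou selected the best point of their interval. The optimum (1.6) lies outside it, at $\tau_k=\tau_k^B-(1-\theta_k^*)\tau_k^H$. Since $\theta_k^*\ge1/2$, inequality (1.4) gives $-g_{k+1}^Td_{k+1}\ge\frac12\|g_{k+1}\|^2$ for any function, whenever $d_k^Ty_k\ne0$.

**Remark 3.** The projection in [5] was introduced to stay close to memoryless BFGS. For small uncorrelated errors on stationary problems, it improves on that method. With the term $\nu_ky_k$ in (2.2), one error spreads over many earlier directions. Without that term, an error in a Dai–Liao method occupies at most two directions at any time.

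## 4 Convergence Analysis for Errors of Fixed Size

Theorem 3.2 singles out $\theta=1$ through the limit $\beta\to0$, that is, through well-conditioned problems. We first show that this distinction persists for finite errors and nonquadratic functions.

**Theorem 4.1.** *Consider twice continuously differentiable functions with $0\prec\mu I\preceq\nabla^2f\preceq LI$, and put $\delta=(L-\mu)/(L+\mu)$. Use the Hager–Zhang family with constant $\theta$ and without truncation.*

*(i) If $\theta=1$, $\delta\le1/2$ and $|\sigma_k|\le\bar\sigma<1$, then $\|g_{k+1}\|\le(\bar\sigma+6\delta)\|g_k\|$ for all $k$.*

*(ii) Let $\theta>1/4$, $\theta\ne1$ and $0<\bar\sigma<\min\{1/2,|1-\theta|/\theta\}$. For every $\delta>0$ there are such a function on $\mathcal R^2$ and a starting point for which every run with $|\sigma_k|\equiv\bar\sigma$ satisfies*

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=\frac{\bar\sigma^2+T^2}{1+T^2},\qquad T^2=|1-\theta|\bar\sigma-\theta\bar\sigma^2 .$$

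*Proof.* (i) The angle $\phi$ between $s_k$ and $y_k$ satisfies $\sin\phi\le\delta$. Let $\Pi$ be the projection onto $s_k^\perp$ along $y_k$, whose norm is at most $\sec\phi$. Put $w=\Pi g_k=\Pi g_{k+1}=g_{k+1}-\nu_ky_k$.

For $\theta=1$ we have $\beta_k=w^Ty_k/d_k^Ty_k$. Hence

$$\|\beta_kd_k\|\le\|w\|\tan\phi\le\frac{\delta}{1-\delta^2}\|g_{k+1}\|.$$

So the sine of the angle between $d_k$ and $-g_k$ is at most $4\delta/3$ for every $k$, and the sine of the angle between $y_k$ and $-g_k$ is at most $7\delta/3$. As $\Pi y_k=0$, it follows that $\|w\|\le3\delta\|g_k\|$. The claim now follows from $g_{k+1}=-\sigma_kg_k+(1+\sigma_k)w$.

(ii) Let $x_1=(1,0)$ and $f(x)=\frac12\|x\|^2+\varepsilon b(x)$. Here $b$ is smooth, is supported within distance $1/4$ of $x_1$, and has $\nabla b(x_1)=(0,1)$. As $\varepsilon\to0$ we have $x_2\to-\sigma_1x_1$ and $\beta_1\to(1-\theta)\sigma_1\ne0$. Fix a small $\varepsilon>0$. The first search line misses the origin, so $d_1$ is not parallel to $g_2=x_2$.

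Let $T_k$ be the tangent of the angle between $d_k$ and $-g_k$. By the preceding facts and (1.4), $0<T_2<\infty$. From $x_2$ on, the norms of the iterates decrease and only $\frac12\|x\|^2$ is seen. Take the first axis along $d_k$. Up to a common positive factor,

$$g_k=(-1,T_k),\qquad g_{k+1}=(\sigma_k,T_k),\qquad d_{k+1}=-(\theta\sigma_k,T_k).$$

Therefore

$$T_{k+1}=\frac{|1-\theta|\,\bar\sigma\,T_k}{\theta\bar\sigma^2+T_k^2}.$$

This map has the fixed point $T$. In the variable $\log T_k$ its derivative has modulus less than one everywhere. Hence $T_k\to T$. □

For example, with $\bar\sigma=0.1$ and $\delta\to0$, the contraction factor is at most $0.1$ for $\theta=1$, but it can be $1/\sqrt{12}\approx0.29$ for $\theta=2$.

We now turn to ill-conditioned problems, and to the Dai–Yuan formula, which is optimal in Theorem 3.1. No assumption is made on the distribution of the eigenvalues, and the errors may be biased.

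**Theorem 4.2.** *Let $f$ be a strictly convex quadratic with condition number at most $\kappa$ and minimum $f^*$. Let the errors $\sigma_k$ be independent and identically distributed, with standard deviation $\varsigma$ and $|\sigma_k|\le1-a$ for some $a\in(0,1]$. There is a constant $C_a$, depending only on $a$, with the following property. If*

$$N\ge C_a\big(\sqrt\kappa+(\varsigma\kappa)^{2/3}\big), \tag{4.1}$$

*then with probability at least $1/2$ the Dai–Yuan method satisfies*

$$f(x_{N+1})-f^*\le(1-a^2/4)\,(f(x_1)-f^*). \tag{4.2}$$

*If the method is restarted with the least such period $N$, the expected error is reduced by a factor $\epsilon\le1/2$ within $O\big((\sqrt\kappa+(\varsigma\kappa)^{2/3})\log(1/\epsilon)\big)$ iterations. The constant depends only on $a$.*

A run that reaches the minimizer $x^*$ is understood to stay there. For the proof, scale $f$ so that $\kappa^{-1}I\preceq A\preceq I$. Put $\omega_k=1+\sigma_k$ and, following Dai and Yuan [7], normalize the direction as $p_k=d_k/(-g_k^Td_k)$. Define

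$$G_k=\|g_k\|^2,\qquad K_k=p_k^TAp_k,\qquad H_k=G_kK_k .$$

Since $\beta_k^{DY}d_k=G_{k+1}p_k/\omega_k$ and $g_{k+1}^Tp_k=\sigma_k$, every $d_k$ is a descent direction, and the iteration is

$$x_{k+1}=x_k+\omega_k\frac{p_k}{K_k},\qquad p_{k+1}=p_k-\omega_k\frac{g_{k+1}}{G_{k+1}},\qquad p_1=-\frac{g_1}{G_1}. \tag{4.3}$$

The first lemma is deterministic. Its identities extend those of Hestenes and Stiefel [12]. The use of the Euclidean error to prove acceleration is related to [13].

**Lemma 4.3.** *If (4.2) fails, then $\frac1N\sum_{k=1}^NH_k\ge aN^2/\kappa$.*

*Proof.* Let $E_k=2(f(x_k)-f^*)$ and $m_k=(x^*-x_k)^Tp_k$, so that $m_1=E_1/G_1$. From (4.3),

$$E_k-E_{k+1}=\frac{1-\sigma_k^2}{K_k},\qquad\|p_{k+1}\|^2=\|p_k\|^2+\frac{1-\sigma_k^2}{G_{k+1}},$$

$$m_{k+1}=m_k+\frac{\omega_kE_{k+1}}{G_{k+1}}-\frac{E_k-E_{k+1}}{1-\sigma_k}\|p_k\|^2 .$$

Put $\Sigma=\sum_{k\le N}1/G_k$. Then $\|p_k\|^2\le\Sigma$ for $k\le N$. Since $E_1-E_{N+1}<a^2E_1/4$, we obtain

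$$\sum_{k\le N}\frac1{K_k}\le\frac{aE_1}4,\qquad m_N\ge\frac{3a}4E_1\Sigma-\frac a4E_1\Sigma=\frac a2E_1\Sigma .$$

On the other hand $m_N^2\le\|x_N-x^*\|^2\|p_N\|^2\le\kappa E_1\Sigma$. Thus $\Sigma\le4\kappa/(a^2E_1)$. The Jensen and Cauchy–Schwarz inequalities now give

$$\frac{N^3}{\sum_kH_k}\le\Big(\sum_kH_k^{-1/2}\Big)^2\le\Sigma\sum_k\frac1{K_k}\le\frac\kappa a.\qquad\square$$

The second lemma shows that $H_k$ grows no faster than a random walk. We correct $H_k$ by two terms that remove its leading drift, as in the perturbed test function method [15].

**Lemma 4.4.** *Put $H_k=1$ once the run has terminated. Then $\mathbb EH_k\le66+C\varsigma\sqrt k$, where $C$ depends only on $a$.*

*Proof.* Throughout, $C$ denotes constants that depend only on $a$. Define

$$B_k=g_k^TAp_k,\qquad r_k=\frac{g_k^TAg_k}{G_k},\qquad\ell_k=\frac{\|Ap_k\|^2}{K_k}.$$

Then $r_k,\ell_k\in(0,1]$, $|B_k|\le\sqrt{H_k}$ and $H_1=r_1\le1$. Put $B^+=g_{k+1}^TAp_k$. The two updates in (4.3) give

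$$\begin{aligned}B^+&=B_k+\omega_k\ell_k,&\qquad G_{k+1}K_k&=H_k+\omega_k(B_k+B^+),\\ B_{k+1}&=B^+-\omega_kr_{k+1},&H_{k+1}&=G_{k+1}K_k-\omega_k(B^++B_{k+1}).\end{aligned}$$

Consequently

$$H_{k+1}-H_k=\omega_k^2(r_{k+1}-\ell_k),\qquad B_{k+1}-B_k=-\omega_k(r_{k+1}-\ell_k). \tag{4.4}$$

Write $\omega=\omega_k\in[a,2-a]$ and set

$$b=\frac{\mathbb E\omega^2}{\mathbb E\omega},\qquad Z=\omega(\omega-b),\qquad V=\mathbb E[\omega(\omega-b)^2],\qquad c=\frac V{\mathbb E\omega}.$$

Then $b\le2$, $|Z|\le4$, $\mathbb EZ=0$ and $\mathbb E[Z\omega]=V=c\,\mathbb E\omega$. The number $b$ minimizes $\mathbb E[\omega(\omega-t)^2]$ over $t$. Comparing with $t=\mathbb E\omega$ and with $t=1$ shows that $V\le2\varsigma^2$ and $c\le1$. Also $\mathbb EZ^2\le2V$.

Let $\Phi_k=H_k+bB_k-cr_k$. By (4.4),

$$\Delta:=\Phi_{k+1}-\Phi_k=Z(r_{k+1}-\ell_k)-c(r_{k+1}-r_k).$$

With $\mathbb E_k$ the expectation given $\sigma_1,\dots,\sigma_{k-1}$, we have $|\Delta|\le5$ and $\mathbb E_k\Delta^2\le C\varsigma^2$.

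Suppose that $H_k\ge16$. Let $\varphi(t)$ be the Rayleigh quotient of $A$ at $g_k+tAp_k/K_k$, so that $\varphi(0)=r_k$ and $\varphi(\omega)=r_{k+1}$. We have

$$\frac{\|Ap_k\|}{K_k\|g_k\|}=\sqrt{\frac{\ell_k}{H_k}}\le\frac14 .$$

So for $t\in[0,2]$ this vector has norm at least $\|g_k\|/2$. In particular, the run cannot terminate at this step. The Hessian of the Rayleigh quotient at a vector $w$ is $O(\|w\|^{-2})$, and hence $|\varphi''|\le C/H_k$ on $[0,2]$. Thus

$$\varphi(t)=r_k+t\varphi'(0)+\psi(t),\qquad|\psi|+|\psi'|\le C/H_k .$$

By the choice of $b$ and $c$, the terms containing $r_k-\ell_k$ and $\varphi'(0)$ have mean zero. What remains is

$$|\mathbb E_k\Delta|=\big|\mathbb E_k[Z(\psi(\omega)-\psi(b))]-c\,\mathbb E_k\psi(\omega)\big|\le\frac{C(V+c)}{H_k}\le\frac{C\varsigma^2}{H_k}.$$

Let $W_k=(\Phi_k-30)_+^2$, with $W_k=0$ after termination. If $H_k\ge16$, then $\Phi_k\le\frac32H_k$, and

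$$\mathbb E_kW_{k+1}\le W_k+2(\Phi_k-30)_+\mathbb E_k\Delta+\mathbb E_k\Delta^2\le W_k+C\varsigma^2 .$$

If $H_k<16$, then $\Phi_k\le24$ and $W_{k+1}=0$. Since $W_1=0$, we conclude that $\mathbb EW_k\le C\varsigma^2k$. Finally, $\Phi_k\ge H_k-2\sqrt{H_k}-1\ge H_k/2-3$, so $H_k\le66+2\sqrt{W_k}$. □

*Proof of Theorem 4.2.* By the two lemmas and Markov's inequality, (4.2) fails with probability at most

$$\frac{\kappa\,(66+C\varsigma\sqrt N)}{aN^2}.$$

Under (4.1) this is at most $1/2$. The function values never increase, so each cycle multiplies the conditional expectation of the error by at most $1-a^2/8$. □

**Corollary 4.5.** *Let $f$ be twice continuously differentiable and uniformly convex, and let $\kappa$ be the condition number of $\nabla^2f(x^*)$. Let the errors and $N$ be as in Theorem 4.2. If $x_1$ is sufficiently close to $x^*$, then each cycle of $N$ Dai–Yuan iterations multiplies the expected error by at most $1-a^2/16$.*

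*Proof.* Consider a step from a point near $x^*$, with line search function $\phi$. Its length is $O(\|g_k\|)$, so $\phi''$ varies along it by a factor $1+o(1)$. The change in $f$ is the integral of $\phi'/\phi''$ with respect to $\phi'$, from $\phi'(0)$ to $-\sigma_k\phi'(0)$. Since $|\sigma_k|\le1-a$, it is negative. Hence the run is monotone and stays near $x^*$.

Now rescale so that $\|x_1-x^*\|=1$. As the original distance tends to zero, the rescaled function converges in $C^2$ on bounded sets to its quadratic model. Run the method on the model with the same start and the same errors.

With probability at least $1/2$ there is a first index $j\le N+1$ at which the model error has fallen by the factor $1-a^2/4$. Before that index, the model gradients are bounded away from zero and the vectors $p_k$ are bounded. The recurrence for $p_k$ in (4.3) holds for any function. Therefore the two runs differ by $o(1)$ up to index $j$, uniformly in the start and the errors. On this event the true error falls by at least the factor $1-a^2/8$, and monotonicity completes the proof. □

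## 5 Conclusions and Discussions

We have reduced the effect of small line search errors on a quadratic to a linear recurrence, and solved it for stationary problems. For these problems it identifies a least sensitive Dai–Liao parameter, which no admissible formula can improve to leading order. It also gives quantitative support to two decisions of Dai and Kou, namely projecting the memoryless BFGS direction and taking $\theta=1$. For errors of fixed size, independent errors leave the restarted Dai–Yuan method with complexity $O(\kappa^{2/3}\log(1/\epsilon))$ on quadratics and near nondegenerate minimizers. Steepest descent needs order $\kappa\log(1/\epsilon)$ in the worst case.

These results have limits. The sensitivity $S$ is a leading-order quantity, and (2.9) controls the remainder only for errors that are polynomially small in $N$. It does not measure the response to nonquadratic terms. In particular, the good values for Fletcher–Reeves and Dai–Yuan say nothing about their tendency to take short steps far from a solution. We report no numerical experiments, so the practical value of (1.6) is untested.

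Three questions remain open. We do not know whether the exponent $2/3$ in Theorem 4.2 is sharp. We do not know whether any member of the Hager–Zhang family satisfies a comparable bound. Finally, when the spectrum consists of several intervals the coefficients in (2.6) need not converge, and the least sensitive parameter in that case is undetermined.
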